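# Randomly Initialized Riemannian Gradient Descent Completes Low-rank Matrices of Any Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that Riemannian gradient descent on the manifold of rank-$r$ matrices, started at a random point, solves matrix completion exactly from $n\cdot\mathrm{poly}(\mu,r,\log(n\kappa))$ entries. Here $n$ is the dimension, $\mu$ the incoherence and $\kappa$ the condition number. The matrix may be rectangular. The algorithm uses no spectral or small initialization, no regularizer, no injected noise and no sample splitting. We prove the same convergence for every fixed measurement operator with restricted isometry constant at most $1/\mathrm{poly}(r,\log(n\kappa))$. Hou, Li and Zhang analyzed the population loss, under assumptions on the trajectory, and left the finite-sample problem open. Our proof shows that the iterates stay near a manifold of dimension $O(r^2)$, along which any delay in convergence forces an exponential expansion of volume. Incoherence is maintained through leave-one-out sequences that are stabilized by feedback.

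## 1 Introduction

A standard way to recover a low-rank matrix $X\in\mathbb R^{n_1\times n_2}$ from linear measurements is to solve

$$\min_{Z\in\mathcal M_r}\ \tfrac12\langle Z-X,\mathcal L(Z-X)\rangle,\qquad \mathcal M_r=\{Z:\operatorname{rank}Z=r\},\tag{1}$$

by Riemannian gradient descent (RGD) [3, 4]. We write $n=\max(n_1,n_2)$ and $\kappa=\sigma_1(X)/\sigma_r(X)$.

*Example.* Three choices of $\mathcal L$ appear below.

1) Matrix completion: $\mathcal L=p^{-1}\mathcal P_\Omega$. The operator $\mathcal P_\Omega$ keeps the entries in $\Omega$, and each entry belongs to $\Omega$ independently with probability $p$.
2) Matrix sensing: $\mathcal L=\mathcal A^*\mathcal A$, where $\mathcal A$ has the restricted isometry property (RIP).
3) The population problem: $\mathcal L=I$.

Hou, Li and Zhang [1] asked why RGD converges quickly from a random start. They identified an obstacle: the boundary of $\mathcal M_r$ contains *spurious critical points* of lower rank, near which the curvature is unbounded. They showed that the positive semidefinite population problem escapes these points quickly, provided that the whole trajectory satisfies three assumptions. The case of finitely many measurements was left open. We settle it for matrix completion and for RIP operators, with no assumptions on the trajectory.

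**Theorem** *(Informal version of Theorem 2.1). Let $X$ be $\mu$-incoherent and of rank $r$. With high probability, randomly initialized RGD with a fixed stepsize converges linearly to $X$ from $O(\mu^4r^{13}n\log^{14}(n\kappa))$ entries. If the stepsize is raised to $1$ after an initial period, it reaches relative accuracy $\epsilon$ in $O(r^4\log^4(n\kappa)+\log\frac1\epsilon)$ iterations.*

**Theorem** *(Informal version of Theorem 2.2). In large dimensions, the same holds for every fixed operator with RIP constant $\delta_{4r}\le c\,r^{-4}\log^{-4}(n\kappa)$. The only randomness is the initial point.*

### 1.1 Comparison and challenges

**Designed initialization.** Existing recovery guarantees for RGD begin at a point computed from the data. Under RIP, spectral initialization works if $\delta_{3r}\lesssim1/(\kappa\sqrt r)$ [4]. For completion, a resampled initialization needs a number of entries polynomial in $\kappa$ [5]. Stagewise procedures make this dependence logarithmic [15], and Cai, Lu and You [6] recently reached $O(\mu nr\log n\log(n\kappa))$ entries with a multiscale initialization. Our dependence on $r$ is much worse than theirs. What we show is that RGD passes through all the scales of $X$ by itself.

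**Random initialization.** For factorized gradient descent, Chen, Chi, Fan and Ma [12] treat phase retrieval, and Kim and Chung [8] treat symmetric rank-one completion from a small start. Ma and Fattahi [9] treat positive semidefinite completion with $p\gtrsim\kappa^6\mu^4r^9\log^8n/n$ and a small start that satisfies an alignment condition. For Gaussian starts, they verify this condition when the search rank is at least $n/2$. Under RIP, the guarantees for small random initialization in [10, 11] need an RIP constant that is polynomially small in $\kappa$. Landscape results for completion [16] use a regularizer. We know of no earlier published guarantee for matrix completion by RGD from a random start.

**Spurious critical points.** These are instances of the "apocalypses" of [7], where they are avoided by changing the algorithm. For the population problem, almost sure escape from those of rank $r-1$ is proved in [2].

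**Population loss versus finite samples.** A random start has overlap about $n^{-1/2}$ with the singular vectors of $X$. The sampling error has size $1/\mathrm{polylog}(n)$, and the dynamics amplifies perturbations by powers of $n$. A direct comparison with the population trajectory therefore fails, as does a direct comparison with the usual leave-one-out trajectory [13]. Moreover, the iterates may pass up to $r$ spurious points in succession with no fresh randomness. For general functions, such a chain can cost exponential time [14].

### 1.2 Insights and discussions

**The initial point acts as damping.** Let $\alpha$ be the stepsize, and let $\rho_k$ be the initial scale times $(1-\alpha)^k$. We prove that

$$\sigma_r(Z_k)\ge\rho_k/2,\qquad \|Z_k-X\|_F\lesssim\rho_k\,r^2\log n .$$

The curvature term in the Riemannian Hessian is governed by the ratio $\|Z_k-X\|_F/\sigma_r(Z_k)$. This ratio is infinite at a spurious critical point, but it stays logarithmic in $n$ along the trajectory. The small singular values of $X$ do not enter either bound.

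**Origin of the tools.** We adapt three ideas from dynamical systems: invariant cones [19], the relation between volume expansion and escape [18], and feedback on finitely many coordinates ("nudging") [20]. The curvature formula for $\mathcal M_r$ is in [17], and leave-one-out analysis of nonconvex iterations is due to [13]. We prove the versions that we need.

### 1.3 Organization of this paper

Section 2 states the results. Section 3 proves a general theorem for perturbed RGD. Section 4 applies it to sensing and completion, and Section 5 lists what remains open. The appendices contain facts about the manifold, the proofs of the lemmas, and two auxiliary inequalities.

## 2 Main results

### 2.1 Preliminaries

**Notations.** Put $n_0=\min(n_1,n_2)$. The spectral or operator norm is $\|\cdot\|$, the nuclear norm is $\|\cdot\|_*$, and the largest row norm is $\|\cdot\|_{2,\infty}$. We often abbreviate $|Y|=\|Y\|_F$. For a matrix $U$ with orthonormal columns, $\pi_U=UU^\top$ and $\pi_U^\perp=I-\pi_U$.

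The singular frames of $Z\in\mathcal M_r$ are $U_Z,V_Z$. The projection onto the tangent space at $Z$ is $\mathcal P_Z=I-\mathcal P_Z^\perp$, where $\mathcal P_Z^\perp Y=\pi_{U_Z}^\perp Y\pi_{V_Z}^\perp$. The best rank-$r$ approximation is $H_r$.

**The optimization technique.** RGD for (1) is

$$Z_{k+1}=H_r\big(Z_k-\alpha\mathcal P_{Z_k}\mathcal L(Z_k-X)\big).\tag{2}$$

Equivalently, $Z_{k+1}=\Phi(Z_k,h(Z_k))$, where

$$\Phi(Z,g)=H_r\big(Z+\alpha\mathcal P_Z(X-Z+g)\big),\qquad h(Z)=\mathcal P_ZE(Z),\qquad E(Z)=(\mathcal L-I)(X-Z).$$

**Initialization.** We use the random distribution of [1]. Fix any $\tau>0$ with $\tau\ge\|X\|$. Let $Z_0=U_0\Sigma V_0^\top$, where $U_0,V_0$ are uniform orthonormal $r$-frames and $\Sigma$ is diagonal with entries uniform on $[\tau,2\tau]$. All of these are independent of each other and of $\mathcal L$. Without changing the law of $Z_0$, we replace $\Sigma$ by $S=O\Sigma O^\top$, where $O$ is an independent Haar orthogonal matrix.

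**Parameters.** We fix absolute constants in this order: $\omega>0$ small, $C_0$ large, and $C_1$ large. The letters $C,c$ denote positive absolute constants that do not depend on these three. Let $T\ge1$ be a time horizon. Throughout, $n\ge2$, $\operatorname{rank}X\le r$, and

$$L=C_0r^2\log n,\qquad n_0\ge C_1L^3T^2,\qquad \frac1n\le\alpha\le\frac{\omega}{L^2T}.\tag{3}$$

We set

$$K=\lceil T/\alpha\rceil,\qquad \rho_k=\tau(1-\alpha)^k,\qquad \eta=\omega/T,\qquad R=\eta/L.$$

Then $\alpha L\le R$, $\alpha L^2\le\eta$, $\alpha K\le2T$, $K\le2n^2$ and $\rho_K\le\tau e^{-T}$.

### 2.2 Statement of main results

**Main result 1: Matrix completion.** For $\mu\ge n/n_0$, call $X$ *$\mu$-incoherent* if both frames in its compact singular value decomposition have squared row norms at most $\mu r/n$.

**Theorem 2.1.** *Let $X$ be $\mu$-incoherent, let $\mathcal L=p^{-1}\mathcal P_\Omega$, and suppose that*

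$$np\ \ge\ C_1\,\alpha^{-1}\mu^4r^9T^5\log^6n.\tag{4}$$

*With probability at least $1-n^{-9}$, the following hold.*

*1) For all $k\le K$,*

$$\sigma_r(Z_k)\ge\rho_k/2,\qquad \|Z_k-X\|_F\le2L\rho_k,\tag{5}$$

*and every entry of $Z_k-X$ is at most $CL\rho_k\,\mu r\log n/n$ in absolute value.*

*2) If $\operatorname{rank}X=r$ and $T\ge\log(n^3\tau/\sigma_r(X))$, then for all $k\ge K$,*

$$\|Z_{k+1}-X\|_F\le(1-\alpha_k/2)\|Z_k-X\|_F.\tag{6}$$

*Here step $k$ may use any stepsize $\alpha_k\in(0,1]$.*

In the setting of 2), keeping the stepsize fixed gives $\|Z_k-X\|_F\le2L\tau(1-\alpha/2)^k$ for all $k\ge0$. The informal version follows with $\tau\asymp\|X\|$, $T\asymp\log(n\kappa)$ and $\alpha=\omega/(L^2T)$. Part 1) also covers an overestimated rank: the choice $T=\log(2L/\epsilon)$ gives error at most $\epsilon\tau$, with no condition on the spectrum of $X$.

**Main result 2: Every RIP operator.** Let $\delta_{4r}$ be the least $\delta$ such that $\big|\|\mathcal AY\|^2-\|Y\|_F^2\big|\le\delta\|Y\|_F^2$ for all $Y$ of rank at most $4r$.

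**Theorem 2.2.** *Let $\mathcal L=\mathcal A^*\mathcal A$ with $\delta_{4r}\le1/(C_1L^2T^2)$. With probability at least $1-n^{-10}$ over $Z_0$, the bounds (5) hold for all $k\le K$. If $\operatorname{rank}X=r$ and $T\ge\log(C_1L\tau/\sigma_r(X))$, then on the same event (6) holds for all $k\ge K$.*

*Remark.* The factor $\log n$ in (5) is necessary even for $\mathcal L=I$. Fix $r$, and let $n_1=n_2$ be large, $\tau=\|X\|=1$ and $T\ge\log\log n$. With $U,V$ the singular frames of $X$, put $m_k=(\|U^\top Z_k\|+\|Z_kV\|)/\rho_k$. By (5), $\|\mathcal P_{Z_k}X\|\le2m_k$. Truncation increases neither norm in $m_k$, so $m_{k+1}\le(1+4\alpha/\rho_{k+1})m_k$, and hence $m_k\le m_0e^{4/\rho_k}$. With high probability $m_0\le n^{-1/4}$. Thus $\|Z_k-X\|\ge1/2$ as long as $\rho_k\ge20/\log n$.

**Main result 3: The common mechanism.** Write $X=UDV^\top$, where $U,V$ have $r$ orthonormal columns and $D\succeq0$ is diagonal. If $\operatorname{rank}X<r$, choose the missing columns uniformly at random. Let $\widetilde U,\widetilde V$ be the orthonormal polar factors of $\pi_U^\perp U_0$ and $\pi_V^\perp V_0$. Define

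$$P=(U,\widetilde U),\qquad Q=(V,\widetilde V),\qquad \mathcal E=\{PMQ^\top:M=M^\top\in\mathbb R^{2r\times2r}\}.$$

Let $\Pi$ be the orthogonal projection onto $\mathcal E$. The *leaf* is

$$\mathcal N=\{PMQ^\top:M\succeq0,\ \operatorname{rank}M=r\},$$

a manifold of dimension $d=r^2+r(r+1)/2$. Finally, let

$$\mathcal G_k=\{Z\in\mathcal M_r:\ \sigma_r(Z)>\rho_k/2,\ |Z-X|<2L\rho_k\}.$$

**Theorem 2.3.** *Condition on $P,Q$. Let $h$ be any smooth tangent vector field on $\mathcal M_r$, and let $\mathcal I_k\subset\mathcal G_k$ be open in $\mathcal M_r$. Suppose that for all $k<K$ and $Z,Z'\in\mathcal I_k$,*

$$|h(Z)|\le\frac{\omega^3}{LT^2}\rho_k,\qquad |h(Z)-h(Z')|\le\eta|Z-Z'|.\tag{H}$$

*Let $Z_{k+1}=\Phi(Z_k,h(Z_k))$. With conditional probability at least $1-n^{-10}$, the following holds for every $k\le K$. If $Z_j\in\mathcal I_j$ for all $j<k$, then there is $\bar Z_k\in\mathcal N$ with*

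$$\sigma_r(\bar Z_k)\ge\tfrac34\rho_k,\qquad |\bar Z_k-X|<L\rho_k,\qquad |Z_k-\bar Z_k|\le\omega R\rho_k.$$

*In particular, $Z_k\in\mathcal G_k$.*

### 2.3 Sketch of proof

**A hidden symmetry.** Although $Z_0$ is rectangular, it lies very close to the leaf. After division by $\rho_k$, the population dynamics is, to first order in $\alpha$, noncontracting along $\mathcal E$ and nonexpanding across $\mathcal E$. A $d$-dimensional family of perturbed trajectories therefore remains a Lipschitz graph near the leaf.

**Delay forces expansion.** The normalized error $|Z_k-X|/\rho_k$ can grow only as fast as the logarithm of the volume expansion of this graph. A trajectory whose normalized error reaches $L$ has expanded volume by $e^{cL}$. The graph has volume at most $n^{Cr^2}$, so few initial points behave in this way. This single estimate covers all the spurious critical points that the trajectory meets.

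**Leave-one-out with feedback.** For completion, (H) holds only on incoherent matrices. We steer each leave-one-out sequence using the coordinates of $Z_k$ in $\mathcal E$, which removes all unstable directions. There are only $O(r^2K)$ such coordinates, so a union bound restores independence.

## 3 Riemannian global analysis and proof of Theorem 2.3

We take $\tau=1$. The map $\Phi$ is homogeneous in $(X,Z,g)$. To *normalize at step $k$* means to divide $X$, the iterates and the perturbations by $\rho_k$. The lemmas of Sections 3.2 and 3.3 use no bound on $\|X\|$, so they apply after normalization.

### 3.1 Key intermediate steps for Theorem 2.3

Write $U^\top U_0=A+B$ and $V^\top V_0=A-B$. With $\Gamma(A)=(I-A^\top A)^{1/2}$, we have

$$Z_0=P\begin{pmatrix}A+B\\ \Gamma(A+B)\end{pmatrix}S\begin{pmatrix}A-B\\ \Gamma(A-B)\end{pmatrix}^{\!\top}Q^\top.\tag{7}$$

Put $\theta=(A,S)\in\mathbb R^d$, with the Frobenius metric. Let $a=\omega^3R$ and $\Theta=\{\theta:|A|<a,\ I\prec S\prec2I\}$. Let $\bar Z_0$ be the matrix (7) with $B$ replaced by $0$.

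**Lemma 3.1** (Initialization). *1) Given $P,Q$, there is an event of probability at least $1-\frac12n^{-10}$ on which $\theta\in\Theta$, $|B|<a$, and the density of $(\theta,B)$ is at most $n^{Cr^2}$.*

*2) Fix $|B|<a$, and let $\theta,\theta'\in\Theta$. Then $\bar Z_0\in\mathcal N$, its nonzero singular values lie in $[1,2]$, and $|Z_0-\bar Z_0|\le\omega^2R$. The difference $\xi=Z_0(\theta)-Z_0(\theta')$ satisfies $|\xi|\ge\frac12|\theta-\theta'|$ and $|\Pi^\perp\xi|\le\omega|\Pi\xi|$.*

Fix $B$ with $|B|<a$, and regard the iterates as functions of $\theta$. Define the *shadow sequence* by

$$\bar Z_{k+1}=\Phi\big(\bar Z_k,\,4L\,\Pi(Z_k-\bar Z_k)\big).$$

Its normalized error and its expansion rate are

$$y_k=|\bar Z_k-X|/\rho_k,\qquad \chi_k=\|\mathcal P^\perp_{\bar Z_k}X\|_*\,\|\bar Z_k^\dagger\|_*.$$

Let $\Theta_k$ be the set of $\theta\in\Theta$ such that $Z_j\in\mathcal I_j$ and $y_j<L$ for all $j<k$. The next three theorems hold for every $k\le K$.

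**Theorem 3.2** (Tracking). *The set $\Theta_k$ is open, and $Z_k,\bar Z_k$ are smooth on it. On $\Theta_k$ we have $\bar Z_k\in\mathcal N$ and*

$$|Z_k-\bar Z_k|\le\omega R\rho_k,\qquad \sigma_r(\bar Z_k)\ge\tfrac34\rho_k,\qquad \|\pi_U^\perp\bar Z_k\|\le5\rho_k,$$

$$y_k\le\min\Big\{2L,\ 3\sqrt r+1+6\alpha\sum_{j<k}\chi_j\Big\}.$$

**Theorem 3.3** (Bounded volume). *The map $\theta\mapsto Z_k/\rho_k$ is injective on $\Theta_k$. Its image has $d$-dimensional Hausdorff measure at most $n^{3r^2}$.*

**Theorem 3.4** (Expansion). *The $d$-dimensional Jacobian of this map is at least $C^{-d}\exp\big(\frac\alpha2\sum_{j<k}\chi_j\big)$.*

**Proof of Theorem 2.3.** By Theorem 3.2, the conclusion can fail for $\theta\in\Theta$ only if $\theta$ belongs to one of the sets

$$\Theta_k^{\rm bad}=\{\theta\in\Theta_k:y_k\ge L\},\qquad k\le K.$$

On $\Theta_k^{\rm bad}$ we have $6\alpha\sum_{j<k}\chi_j\ge L/2$. By Theorem 3.4, the Jacobian there is at least $C^{-d}e^{L/24}$. The area formula and Theorem 3.3 give

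$$\operatorname{Leb}(\Theta_k^{\rm bad})\le C^dn^{3r^2}e^{-L/24}.$$

Sum over $k$ and integrate over the ball $|B|<a$, whose volume is at most $1$. By Lemma 3.1, the failure probability is at most $\frac12n^{-10}+n^{Cr^2}e^{-L/24}$. This is at most $n^{-10}$ when $C_0$ is large. ∎

### 3.2 Geometry of the manifold near the leaf

A *reference point* is a matrix $\bar Z\in\mathcal N$ with $\sigma_r(\bar Z)\ge1/2$ and $|\bar Z-X|\le2L$. We say that $Z\in\mathcal M_r$ is *near* $\bar Z$ if $|Z-\bar Z|\le20R$. At a reference point, set

$$N=\mathcal P_{\bar Z}^\perp X,\qquad J=(\bar Z^\dagger)^\top,\qquad \chi=\|N\|_*\|J\|_*,\qquad \mathcal W\zeta=N\zeta^\top J+J\zeta^\top N.$$

The operator $\mathcal W$ is the curvature term of the population Hessian.

**Lemma 3.5** (Sign of the curvature). *The operators $\mathcal W$ and $\mathcal P_{\bar Z}$ are self-adjoint and commute with $\Pi$. The projection $\Pi\mathcal P_{\bar Z}$ has rank $d$. Moreover, $\mathcal W\succeq0$ on $\mathcal E$, $\mathcal W\preceq0$ on $\mathcal E^\perp$, and*

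$$\|\mathcal W\|\le4L,\qquad \operatorname{tr}(\Pi\mathcal P_{\bar Z}\mathcal W)=\chi,\qquad \|\mathcal W\|_*=2\chi.$$

**Lemma 3.6** (One step). *For each reference point $\bar Z$ there is a skew-adjoint operator $\mathcal K$, commuting with $\Pi$ and of norm at most $CL$, with the following property. Let $Z,Z'$ be near $\bar Z$, and let $g,g'$ be tangent vectors at $Z,Z'$ of norm at most $L$. Put $\xi=Z-Z'$ and $\xi^+=\Phi(Z,g)-\Phi(Z',g')$. Then $\Phi$ is smooth at $(Z,g)$, $\Phi(Z,g)\in\mathcal M_r$, and*

$$\|\mathcal P_Z-\mathcal P_{\bar Z}\|\le CR,\qquad |\mathcal P_{\bar Z}^\perp\xi|\le CR|\xi|,\tag{8}$$

$$|\Phi(Z,g)-Z-\alpha\mathcal P_Z(X-Z)-\alpha g|\le C\alpha\eta,\tag{9}$$

$$\big|\xi^+-(1-\alpha)\xi-\alpha(\mathcal W+\mathcal K)\xi-\alpha(g-g')\big|\le C\alpha\big(\eta|\xi|+R|g-g'|\big).\tag{10}$$

### 3.3 Technical lemmas

We record two elementary facts. First, if $\|\mathcal D\|\le CL$ and $\langle\zeta,\mathcal D\zeta\rangle\le0$, then expanding the square gives

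$$|(1-\alpha)\zeta+\alpha\mathcal D\zeta|\le(1-\alpha+C\alpha\eta)|\zeta|.\tag{11}$$

Second, since $\alpha\eta K\le2\omega$, nonnegative numbers $x_j,s$ satisfy

$$x_{j+1}\le(1+C\alpha\eta)x_j+\alpha s\ \ (j<k\le K)\quad\Longrightarrow\quad x_k\le2x_0+4Ts.\tag{12}$$

The next lemma says that feedback inside $\mathcal E$ removes the instability.

**Lemma 3.7** (Feedback). *In Lemma 3.6, suppose that $g'=g+4L\,\mathcal P_{Z'}\Pi\xi+q$. Then*

$$|\xi^+|\le(1-\alpha+C\alpha\eta)|\xi|+2\alpha|q|.$$

The last lemma says that components outside the column space of $X$ decay at the rate $1-\alpha$.

**Lemma 3.8** (Decay). *Let $Z$ be near a reference point, and let $g$ be any matrix with $\|g\|\le L$. If $MX=0$, then*

$$\|M\Phi(Z,g)\|\le(1+C\alpha\eta)\big((1-\alpha)\|MZ\|+\alpha\|Mg\|\big).$$

### 3.4 Proofs of Theorem 3.2–Theorem 3.4

**Proof of Theorem 3.2.** We use induction on $k$. The case $k=0$ follows from Lemma 3.1, which also gives $y_0\le3\sqrt r$. Let $\theta\in\Theta_k$ and $j<k$, and normalize at step $j$. Then $\bar Z_j$ is a reference point and $Z_j$ is near it. The feedback $\bar g=4L\Pi(Z_j-\bar Z_j)$ lies in $\mathcal E$ and has norm at most $4L\omega R\le\eta$. Openness follows from the strict conditions defining $\Theta_k$, and smoothness from Lemma 3.6.

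*Distance to the shadow.* Apply Lemma 3.7 with $Z=Z_j$, $Z'=\bar Z_j$ and $q=-h(Z_j)$. By (H) and (12),

$$|Z_k-\bar Z_k|/\rho_k\le2\omega^2R+12\omega^3/(LT)=14\omega^2R\le\omega R.$$

*Smallest singular value.* The matrix $(1-\alpha)\bar Z_j+\alpha\mathcal P_{\bar Z_j}(X+\bar g)$ equals $PMQ^\top$ with $M$ symmetric. Compress $M$ to the range of $P^\top\bar Z_jQ$. Since $P^\top XQ\succeq0$, we find that $r$ eigenvalues of $M$ are at least $(1-\alpha)\sigma_r(\bar Z_j)-\alpha\eta$. By Weyl's inequality, the others are at most $C\alpha L$ in absolute value. Hence $\bar Z_{j+1}\in\mathcal N$, and $\sigma_r(\bar Z_j)/\rho_j$ drops by at most $2\alpha\eta$ in this step. The total drop is at most $4\omega\le1/4$.

*Column space.* Lemma 3.8 for the matrix $\pi_U^\perp$, together with (12), gives $\|\pi_U^\perp\bar Z_k\|/\rho_k\le4+C\omega\le5$.

*Error.* We have $N=\pi^\perp_{U_{\bar Z_j}}\pi_U(X-\bar Z_j)\pi^\perp_{V_{\bar Z_j}}$. The frames $U$ and $U_{\bar Z_j}$ have the same number of columns, so

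$$\|\pi^\perp_{U_{\bar Z_j}}U\|=\|\pi_U^\perp U_{\bar Z_j}\|\le5/\sigma_r(\bar Z_j).$$

This yields the key inequality

$$|N|^2\le5y_j|N|/\sigma_r(\bar Z_j)\le5y_j\chi_j.$$

By (9), $\bar Z_{j+1}-X$ is within $C\alpha\eta$ of $(1-\alpha)\mathcal P_{\bar Z_j}(\bar Z_j-X)-N$. The squared norm of this matrix is at most $y_j^2$. It is also at most

$$(1-\alpha)^2y_j^2+2\alpha|N|^2\le\Big((1-\alpha)y_j+\frac{5\alpha\chi_j}{1-\alpha}\Big)^2.$$

Therefore

$$y_{j+1}\le\min\{y_j/(1-\alpha),\ y_j+6\alpha\chi_j\}+C\alpha\eta.$$

The first bound gives $y_k\le2L$. Summing the second gives the remaining claim. ∎

**Proof of Theorem 3.3.** For distinct $\theta,\theta'\in\Theta_k$, put $\xi_k=Z_k(\theta)-Z_k(\theta')$. We show by induction that

$$\xi_k\ne0,\qquad |\Pi^\perp\xi_k|\le\beta_k|\Pi\xi_k|,\qquad \beta_k=2\omega+C\alpha\eta k.\tag{13}$$

Note that $\beta_k=O(\omega)$. The case $k=0$ is Lemma 3.1. Let $\theta,\theta'\in\Theta_{k+1}$, and normalize at step $k$.

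- **Case 1: $|\xi_k|\ge14R$.** For $Z\in\mathcal M_r$ we have $|H_r(Y)-Z|\le2|Y-Z|$. So each iterate moves by at most $6\alpha L\le6R$, and $|\xi_{k+1}|\ge2R$. Theorem 3.2 gives $|\Pi^\perp\xi_{k+1}|\le2\omega R$. Thus (13) holds at step $k+1$ with slope $2\omega$.

- **Case 2: $|\xi_k|<14R$.** Both points are near $\bar Z_k(\theta)$. By (10), (11), (H), Lemma 3.5 and $\beta_k\le1$,
$$|\Pi\xi_{k+1}|\ge(1-\alpha-C\alpha\eta)|\Pi\xi_k|,\qquad |\Pi^\perp\xi_{k+1}|\le(1-\alpha)|\Pi^\perp\xi_k|+C\alpha\eta|\Pi\xi_k|.$$
So $\xi_{k+1}\neq0$, and the slope grows by at most $C\alpha\eta$.

This proves (13), and with it injectivity.

Now normalize at step $k$, and choose a maximal $R$-separated subset of $\{\bar Z_k(\theta):\theta\in\Theta_k\}$. It lies in a ball of radius $2L$ in $\mathcal E$, and $\dim\mathcal E\le3r^2$. So it has at most $(5L/R)^{3r^2}\le n^{3r^2}$ points. Each $Z_k(\theta)$ is within $2R$ of one of them.

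If two iterates are near the same reference point $\bar Z$, then (8) and (13) show that their difference satisfies

$$|\xi-\Pi\mathcal P_{\bar Z}\xi|\le|\xi|/10.\tag{14}$$

The set of iterates within $2R$ of $\bar Z$ is therefore a $2$-Lipschitz image of a subset of a $d$-dimensional ball of radius $2R$. Its measure is at most $(8R)^d\le1$. ∎

**Proof of Theorem 3.4.** By Lemma 3.1, the Jacobian at step $0$ is at least $2^{-d}$. Fix $\theta\in\Theta_k$ and $j<k$, and let $F$ be the range of $DZ_j(\theta)$. By induction, $\dim F=d$. Normalize at step $j$, and let $\theta'\to\theta$ in (10) and (H). This shows that one step sends $\zeta\in F$ to

$$\zeta^+=(1-\alpha)\zeta+\alpha(\mathcal W+\mathcal K)\zeta+O(\alpha\eta|\zeta|).$$

Since $\mathcal K$ is skew-adjoint,

$$\frac{|\zeta^+|^2}{(1-\alpha)^2}\ge|\zeta|^2+\frac{2\alpha}{1-\alpha}\langle\zeta,\mathcal W\zeta\rangle-C\alpha\eta|\zeta|^2.$$

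Take determinants of these quadratic forms on $F$. Use $\log(1+x)\ge x-x^2$ for small $|x|$, and $\alpha^2L^2\le\alpha\eta$. The logarithm of the Jacobian then increases by at least

$$\frac{\alpha}{1-\alpha}\operatorname{tr}(\Pi_F\mathcal W)-Cd\alpha\eta,$$

where $\Pi_F$ is the orthogonal projection onto $F$.

Inequality (14) also passes to vectors in $F$. Both $\Pi_F$ and $\Pi\mathcal P_{\bar Z_j}$ have rank $d$, so they differ by at most $1/10$ in norm. Lemma 3.5 gives

$$\operatorname{tr}(\Pi_F\mathcal W)\ge\chi_j-\tfrac1{10}\cdot2\chi_j\ge\chi_j/2.$$

Summing over $j$ and using $\alpha\eta K\le2\omega$ completes the proof. ∎

## 4 Proofs of Theorem 2.1 and Theorem 2.2

### 4.1 Convergence tools

**Lemma 4.1.** *1) For all $Z,Z'\in\mathcal M_r$,*

$$|h(Z)-h(Z')|\le|\mathcal P_Z(\mathcal L-I)(Z-Z')|+C\frac{\|E(Z')\|}{\sigma_r(Z)}|Z-Z'|.$$

*2) Let $X,Z\in\mathcal M_r$ with $|Z-X|\le c\,\sigma_r(X)$ and $|h(Z)|\le|Z-X|/4$. A step of (2) with any $\alpha\in(0,1]$ stays in $\mathcal M_r$ and multiplies the error by at most $1-\alpha/2$.*

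### 4.2 Proof of Theorem 2.2

By polarization, $|\langle Y,(\mathcal L-I)Y'\rangle|\le\delta_{4r}|Y||Y'|$ for $Y,Y'$ of rank at most $2r$. Tangent vectors have rank at most $2r$. So on $\mathcal G_k$, both $|h(Z)|$ and $\|E(Z)\|$ are at most $2\delta_{4r}L\rho_k$. By Lemma 4.1, $h$ is $C\delta_{4r}L$-Lipschitz there. Thus (H) holds with $\mathcal I_k=\mathcal G_k$, and Theorem 2.3 gives (5) by induction on $k$.

Under the additional hypotheses, $|Z_K-X|\le2L\tau e^{-T}\le c\,\sigma_r(X)$. Since $|h(Z)|\le\delta_{4r}|Z-X|$, Lemma 4.1 gives (6). ∎

### 4.3 Proof of Theorem 2.1

**Step 1: The incoherent region.** Each random column of $P$ or $Q$ is, conditionally, uniform on the unit sphere of a subspace of dimension at least $n_0/2$. Hence, with probability at least $1-n^{-10}$,

$$\|P\|_{2,\infty}^2,\ \|Q\|_{2,\infty}^2\le\nu/n,\qquad \nu=C\mu r\log n.$$

We condition on such $P,Q$ and set

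$$u=KL,\qquad b=\frac{\omega^2}{T\sqrt\nu},\qquad \delta=L\nu\sqrt{\frac{u+\nu\log n}{np}}.$$

Since $u\le2TL/\alpha$ and $1/\alpha\ge\log n$, condition (4) implies

$$np\ge\omega^{-8}\nu^3L^2T^4(u+\nu\log n),\qquad\text{that is,}\qquad \delta\le\omega^2b/T.\tag{15}$$

Also $\delta\ge L/\sqrt n$, because $p\le1$. Define

$$\mathcal I_k=\Big\{Z\in\mathcal G_k:\ \|\pi_P^\perp Z\|_{2,\infty},\ \|\pi_Q^\perp Z^\top\|_{2,\infty}<b\rho_k/\sqrt n\Big\}.$$

Call $Z\in\mathcal M_r$ *flat* if $\|\pi_P^\perp U_Z\|_{2,\infty}$ and $\|\pi_Q^\perp V_Z\|_{2,\infty}$ are at most $2b/\sqrt n$. Every matrix in $\mathcal I_k$ is flat. The singular frames of a flat matrix have row norms at most $2\sqrt{\nu/n}$.

**Lemma 4.2.** *With probability at least $1-n^{-10}$ over $\Omega$, the following hold.*

*1) For all flat $Z,Z'$, we have $|\mathcal P_Z(\mathcal L-I)(Z-Z')|\le C\omega^2T^{-1}|Z-Z'|$.*

*2) For all $k$ and all $Z\in\mathcal I_k$,*

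$$\max_{i,j}|(Z-X)_{ij}|\le\frac{CL\nu}{n}\rho_k,\qquad \|E(Z)\|\le C\delta\rho_k\min\Big\{\frac1{\sqrt\nu},\frac1{L\sqrt r}\Big\}.$$

We have $|h(Z)|\le\sqrt{2r}\|E(Z)\|$. So Lemma 4.2, Lemma 4.1 and (15) imply (H). We apply Theorem 2.3 conditionally on $\Omega$. It remains to show that the iterates stay in the sets $\mathcal I_k$.

**Step 2: Leave-one-out sequences.** Fix an $n^{-3}$-net of the ball of radius $2L$ in $\mathcal E$ with at most $n^{12r^2}$ points. For each row $l$ and each sequence $\gamma=(\gamma_0,\dots,\gamma_{K-1})$ of net points, define $Z_0'=Z_0$ and

$$Z'_{k+1}=\Phi(Z'_k,g'_k),\qquad g'_k=(I-e_le_l^\top)E(Z'_k)+4L\big(\rho_k\gamma_k-\Pi(Z'_k-X)\big).$$

Stop the sequence when $Z'_k\notin\mathcal I_k$. For each column, define the analogous sequence. All statements about columns follow by transposition.

For fixed $\gamma$, this sequence is independent of row $l$ of $\Omega$. Condition on the initialization and on the other rows. Suppose that $Z'_k\in\mathcal I_k$, and normalize at step $k$. For a fixed unit vector $x\in\mathbb R^r$, the number $e_l^\top E(Z'_k)V_{Z'_k}x$ is a sum of independent centered terms. The entrywise bound in Lemma 4.2 is deterministic. It shows that this sum has variance at most $C(L\nu/n)^2/p$, and that its terms are at most $C(L\nu/n)\sqrt{\nu/n}/p$.

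By Lemma C.1 and $np\ge u\nu$, the sum is at most $C\delta/\sqrt n$ in absolute value, except with probability $2e^{-u}$. Take a union bound over a $\frac12$-net of vectors $x$, all rows and columns, all $k<K$ and all $\gamma$. There are at most $5^r\cdot2nK\cdot n^{12r^2K}$ events, and $u=C_0Kr^2\log n$. Hence, with probability at least $1-n^{-10}$,

$$\|e_l^\top E(Z'_k)V_{Z'_k}\|\le C\delta\rho_k/\sqrt n\quad\text{whenever }Z'_k\in\mathcal I_k,\tag{16}$$

simultaneously for all $l,k,\gamma$. We may now choose $\gamma$ depending on $\Omega$.

**Step 3: Induction.** We work on the intersection of the four events above, which has probability at least $1-n^{-9}$. As long as $Z_j\in\mathcal I_j$, choose $\gamma_j$ within $n^{-3}$ of $\Pi(Z_j-X)/\rho_j$. We claim that for all $k\le K$ and all $l$, both $Z_k$ and $Z'_k$ lie in $\mathcal I_k$, and

$$|Z_k-Z'_k|\le\frac{b\rho_k}{4\sqrt n},\qquad \|e_l^\top\pi_P^\perp Z'_k\|\le\frac{b\rho_k}{4\sqrt n}.\tag{17}$$

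Assume the claim for all $j<k$. Theorem 2.3 then supplies $\bar Z_j$ for $j\le k$. Fix $j<k$, normalize at step $j$, and put $\xi=Z_j-Z'_j$. Since $b/\sqrt n\le R$, both points are near $\bar Z_j$. We have

$$\mathcal P_{Z'_j}g'_j=h(Z_j)+4L\,\mathcal P_{Z'_j}\Pi\xi+q,$$

where

$$q=h(Z'_j)-h(Z_j)-\mathcal P_{Z'_j}\big(e_le_l^\top E(Z'_j)\big)+O(Ln^{-3}).$$

By (16) and Lemma 4.2,

$$\big|\mathcal P_{Z'_j}\big(e_le_l^\top E(Z'_j)\big)\big|\le\|e_l^\top E(Z'_j)V_{Z'_j}\|+\|e_l^\top U_{Z'_j}\|\,\|E(Z'_j)\|\le C\delta/\sqrt n.$$

So $|q|\le\eta|\xi|+C\delta/\sqrt n$. Lemma 3.7 and (12) give

$$|Z_k-Z'_k|\le CT\delta\rho_k/\sqrt n.$$

Next, $M=e_l^\top\pi_P^\perp$ annihilates $X$, $Z_0$ and $\mathcal E$. Since $e_l^\top(I-e_le_l^\top)=0$,

$$\|Mg'_j\|=\|e_l^\top\pi_P(I-e_le_l^\top)E(Z'_j)\|\le\sqrt{\nu/n}\,\|E(Z'_j)\|\le C\delta/\sqrt n.$$

Lemma 3.8 and (12) give $\|MZ'_k\|\le CT\delta\rho_k/\sqrt n$. By (15), these two estimates prove (17).

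Using (17) for every row and every column, we get

$$\|\pi_P^\perp Z_k\|_{2,\infty},\ \|\pi_Q^\perp Z_k^\top\|_{2,\infty}\le\frac{b\rho_k}{2\sqrt n}.$$

The corresponding norms of each $Z'_k$ are at most $3b\rho_k/(4\sqrt n)$. All these matrices lie within $2R\rho_k$ of $\bar Z_k$, so they belong to $\mathcal G_k$, and hence to $\mathcal I_k$. This closes the induction. Together with Lemma 4.2, it proves part 1).

**Step 4: Exact recovery.** Under the hypotheses of part 2), $|Z_K-X|\le\sigma_r(X)/n^2$. Any $Z\in\mathcal M_r$ within this distance of $X$ satisfies $\|\pi_P^\perp U_Z\|,\|\pi_Q^\perp V_Z\|\le2/n^2$. It is therefore flat, because $b\ge\delta\ge n^{-1/2}$. Lemma 4.2 with $Z'=X$ gives $|h(Z)|\le|Z-X|/4$, and Lemma 4.1 gives (6). ∎

## 5 Conclusion and future work

We have shown that a random initial point suffices for RGD to complete an incoherent matrix, or to invert any fixed operator with a small RIP constant. The condition number enters only through its logarithm.

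Three questions remain open.

1) The powers of $r$ and $\log n$ in the sample size are far from those achieved with a designed initialization [6]. Can they be matched from a random start?
2) Our initial stepsize is $1/\mathrm{poly}(r,\log(n\kappa))$, so the iteration count is polylogarithmic in $n$. We do not obtain the count $O(\log n+\log\frac1\epsilon)$ at a dimension-free stepsize that [1] suggests.
3) Phase retrieval, the third example in [1], is not covered. Its population loss is not an isometry and has additional saddle points.

## References

[1] T. Y. Hou, Z. Li, Z. Zhang. Fast global convergence for low-rank matrix recovery via Riemannian gradient descent with random initialization. arXiv:2012.15467.

[2] T. Y. Hou, Z. Li, Z. Zhang. Asymptotic escape of spurious critical points on the low-rank matrix manifold. arXiv:2107.09207.

[3] B. Vandereycken. Low-rank matrix completion by Riemannian optimization. *SIAM J. Optim.* 23, 2013.

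[4] K. Wei, J.-F. Cai, T. F. Chan, S. Leung. Guarantees of Riemannian optimization for low rank matrix recovery. *SIAM J. Matrix Anal. Appl.* 37, 2016.

[5] K. Wei, J.-F. Cai, T. F. Chan, S. Leung. Guarantees of Riemannian optimization for low rank matrix completion. *Inverse Probl. Imaging* 14, 2020.

[6] J.-F. Cai, X. Lu, J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048.

[7] E. Levin, J. Kileel, N. Boumal. Finding stationary points on bounded-rank matrices: a geometric hurdle and a smooth remedy. arXiv:2107.03877.

[8] D. Kim, H. W. Chung. Rank-1 matrix completion with gradient descent and small random initialization. arXiv:2212.09396.

[9] J. Ma, S. Fattahi. Convergence of gradient descent with small initialization for unregularized matrix completion. *COLT*, 2024.

[10] D. Stöger, M. Soltanolkotabi. Small random initialization is akin to spectral learning. *NeurIPS*, 2021.

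[11] X. Xu, Y. Shen, Y. Chi, C. Ma. The power of preconditioning in overparameterized low-rank matrix sensing. *ICML*, 2023.

[12] Y. Chen, Y. Chi, J. Fan, C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. *Math. Program.* 176, 2019.

[13] C. Ma, K. Wang, Y. Chi, Y. Chen. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.* 20, 2020.

[14] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.

[15] M. Hardt, M. Wootters. Fast matrix completion without the condition number. *COLT*, 2014.

[16] R. Ge, C. Jin, Y. Zheng. No spurious local minima in nonconvex low rank problems. *ICML*, 2017.

[17] P.-A. Absil, R. Mahony, J. Trumpf. An extrinsic look at the Riemannian Hessian. *Geometric Science of Information*, 2013.

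[18] R. Bowen, D. Ruelle. The ergodic theory of Axiom A flows. *Invent. Math.* 29, 1975.

[19] J. Mallet-Paret, G. R. Sell. Inertial manifolds for reaction diffusion equations in higher space dimensions. *J. Amer. Math. Soc.* 1, 1988.

[20] A. Azouani, E. Olson, E. S. Titi. Continuous data assimilation using general interpolant observables. *J. Nonlinear Sci.* 24, 2014.

[21] M. L. Eaton. *Group Invariance Applications in Statistics*. IMS, 1989.

[22] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[23] J. Chen, X. Li. Model-free nonconvex matrix completion: local minima analysis and applications in memory-efficient kernel PCA. *J. Mach. Learn. Res.* 20, 2019.

## Appendix A. Manifold setting

Let $\bar Z\in\mathcal M_r$ with $\sigma_r(\bar Z)\ge1/2$, and let $|Y-\bar Z|<1/8$. Let $\pi_1(Y),\pi_2(Y)$ project onto the complements of the leading $r$ left and right singular spaces of $Y$. Put $\mathcal S(Y)=Y-H_r(Y)$.

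The circle $|z|=1/4$ is at distance at least $1/8$ from the spectrum of $\widehat Y=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$. On this circle,

$$\frac1{2\pi i}\oint(z-\widehat Y)^{-1}dz=\operatorname{diag}(\pi_1,\pi_2),\qquad \frac1{2\pi i}\oint z(z-\widehat Y)^{-1}dz=\widehat{\mathcal S(Y)}.$$

Differentiating the resolvent shows that the first three derivatives of $\pi_1,\pi_2,\mathcal S$ are bounded in Frobenius norm by absolute constants. These bounds do not depend on $\|\bar Z\|$.

At a point $Z\in\mathcal M_r$, the standard first-order formulas are $\mathcal S(Z)=0$, $D\mathcal S(Z)=\mathcal P_Z^\perp$ and, with $J=(Z^\dagger)^\top$,

$$D\pi_1[\zeta]=-\pi_1\zeta J^\top-J\zeta^\top\pi_1,\qquad D\pi_2[\zeta]=-\pi_2\zeta^\top J-J^\top\zeta\pi_2.\tag{18}$$

If $w$ is tangent at $Z$ and the segment from $Z$ to $Z+\alpha w$ lies in the ball, Taylor's formula gives

$$\mathcal S(Z+\alpha w)=\alpha^2\int_0^1(1-t)\,D^2\mathcal S(Z+t\alpha w)[w,w]\,dt.\tag{19}$$

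## Appendix B. Proofs

### B.1 Proof of Lemma 3.1

1) Put $A_1=U^\top U_0$ and $A_2=V^\top V_0$. By invariance under rotations that fix $U$, respectively $V$, the matrices $A_1,A_2,S$ are independent of each other and of $(P,Q)$. Each entry of $A_i$ exceeds $t$ in absolute value with probability at most $2e^{-n_0t^2/2}$. Taking $t=a/(2r)$ and using (3), we get $|A_1|,|A_2|<a$ except with probability $n^{-12}$.

The density of $A_i$ is proportional to $\det(I-A_i^\top A_i)^{(n_i-2r-1)/2}$ on $\|A_i\|<1$ [21, Ch. 7]. It is at least half its maximum on the ball $|A_i|\le n^{-1/2}$, which has volume at least $n^{-Cr^2}$. So its maximum is at most $n^{Cr^2}$.

By Weyl's integration formula, $S$ has density $c_r\prod_{i<j}|\lambda_i-\lambda_j|^{-1}$ on $\{I\prec S\prec2I\}$, where the $\lambda_i$ are its eigenvalues. All gaps are at most $1$, and this set contains a ball of radius $1/2$. Hence $c_r\le n^{Cr^2}$. Except with probability $r^2n^{-13}$, all gaps are at least $n^{-13}$, and there the density is at most $n^{Cr^2}$. The change of variables from $(A_1,A_2)$ to $(A,B)$ costs a factor $2^{r^2}$.

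2) The two block columns in (7) have orthonormal columns and are Lipschitz in $B$. This gives the claims about $\bar Z_0$, since $Ca\le\omega^2R$. On $|A|\le2a$, the map $\Gamma-I$ has norm $O(a^2)$ and derivative $O(a)$. Therefore

$$P^\top Z_0Q=\begin{pmatrix}0&AS\\SA^\top&S\end{pmatrix}+\Delta(\theta),$$

where $\Delta$ is $Ca$-Lipschitz on the convex set $\Theta$. The first term is symmetric, and $|AS-A'S'|\ge|A-A'|-a|S-S'|$. Hence $|\xi|\ge(1-Ca)|\theta-\theta'|$ and $|\Pi^\perp\xi|\le Ca|\theta-\theta'|$. ∎

### B.2 Proof of Lemma 3.5

Let $\pi$ project onto the kernel of $P^\top\bar ZQ$. Then $\mathcal P^\perp_{\bar Z}(PMQ^\top)=P\pi M\pi Q^\top$. So the self-adjoint operator $\mathcal P_{\bar Z}$ preserves $\mathcal E$, and it has rank $d$ there.

Write $N=PN_0Q^\top$ and $J=PJ_0Q^\top$. The matrices $N_0=\pi(P^\top XQ)\pi$ and $J_0$ are positive semidefinite with orthogonal ranges. Choose an orthonormal basis $x_1,\dots,x_r,z_1,\dots,z_r$ of $\mathbb R^{2r}$ with

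$$N_0=\sum_is_ix_ix_i^\top,\qquad J_0=\sum_jt_jz_jz_j^\top.$$

Direct substitution shows that $P(x_iz_j^\top\pm z_jx_i^\top)Q^\top$ is an eigenvector of $\mathcal W$ with eigenvalue $\pm s_it_j$, and that $\mathcal W$ vanishes on the orthogonal complement of these vectors. They are mutually orthogonal and tangent at $\bar Z$. Those with the plus sign lie in $\mathcal E$, and the others lie in $\mathcal E^\perp$. Finally, $s_i\le2L$, $t_j\le2$ and $\sum_{i,j}s_it_j=\chi$. ∎

### B.3 Proof of Lemma 3.6

The first bound in (8) follows from Appendix A. The second follows from

$$0=\mathcal S(Z)-\mathcal S(Z')=\mathcal P_{\bar Z}^\perp\xi+O(R|\xi|).$$

Extend $\mathcal P_Z^\perp X$ off the manifold by $N(Y)=\pi_1(Y)(X-Y)\pi_2(Y)$. Its first two derivatives are bounded by $CL$. By (8) and $LR=\eta$,

$$N(Z)-N(Z')=DN(\bar Z)\mathcal P_{\bar Z}\xi+O(\eta|\xi|).$$

On $\mathcal M_r$ we have $N(Z)=\pi_1X\pi_2$. So (18) gives $DN(\bar Z)\mathcal P_{\bar Z}=-\mathcal W-\mathcal B$, where

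$$\mathcal B=\mathcal P^\perp_{\bar Z}\,\mathcal C\,\mathcal P_{\bar Z},\qquad \mathcal C\zeta=\zeta J^\top X+XJ^\top\zeta.$$

In particular $\|\mathcal B\|\le CL$. Since $J,X\in\mathcal E$, both $\mathcal C$ and its adjoint $\zeta\mapsto\zeta X^\top J+JX^\top\zeta$ preserve $\mathcal E$. Hence $\mathcal B$ commutes with $\Pi$.

Put $\mathcal K=\mathcal B-\mathcal B^*$. By (8), $|\mathcal B^*\xi|=|\mathcal B^*\mathcal P^\perp_{\bar Z}\xi|\le C\eta|\xi|$. The search directions $w=X-Z-N(Z)+g$ and $w'=X-Z'-N(Z')+g'$ therefore satisfy

$$w-w'=-\xi+(\mathcal W+\mathcal K)\xi+g-g'+O(\eta|\xi|).$$

We have $|w|,|w'|\le CL$, so both steps stay in the ball of Appendix A. This gives smoothness and rank $r$. Since $\Phi(Z,g)=Z+\alpha w-\mathcal S(Z+\alpha w)$, formula (19) gives (9). It also gives

$$|\mathcal S(Z+\alpha w)-\mathcal S(Z'+\alpha w')|\le C\alpha^2\big(L^2|\xi|+L|w-w'|\big)\le C\alpha\big(\eta|\xi|+R|g-g'|\big).$$

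This proves (10). ∎

### B.4 Proof of Lemma 3.7

The projections $\Pi$ and $\mathcal P_{\bar Z}$ commute, so (8) gives $|\mathcal P_{Z'}\Pi\xi-\Pi\xi|\le CR|\xi|$. Thus (10) becomes

$$\xi^+=(1-\alpha)\xi+\alpha(\mathcal W-4L\Pi+\mathcal K)\xi-\alpha q+O(\alpha\eta|\xi|+\alpha R|q|).$$

By Lemma 3.5, $\mathcal W-4L\Pi\preceq0$. Now apply (11). ∎

### B.5 Proof of Lemma 3.8

Let $G=X-Z+g$ and $Y=Z+\alpha\mathcal P_ZG$. Then

$$MY\pi_{V_Z}=(1-\alpha)MZ+\alpha Mg\pi_{V_Z},\qquad \|MY\pi_{V_Z}^\perp\|\le\alpha\|MU_Z\|\|G\|\le C\alpha L\|MZ\|.$$

Truncation multiplies $Y$ on the right by an orthogonal projection. Hence

$$\|MH_r(Y)\|^2\le\|MY\|^2\le\|MY\pi_{V_Z}\|^2+\|MY\pi^\perp_{V_Z}\|^2.$$

The claim follows from $\alpha^2L^2\le\alpha\eta$. ∎

### B.6 Proof of Lemma 4.1

1) We have

$$h(Z)-h(Z')=-\mathcal P_Z(\mathcal L-I)(Z-Z')+(\mathcal P_Z-\mathcal P_{Z'})E(Z').$$

Bound the second term using $|\pi_{U_Z}-\pi_{U_{Z'}}|=\sqrt2\,|\pi^\perp_{U_{Z'}}U_Z|\le\sqrt2\,|Z-Z'|/\sigma_r(Z)$, and the same inequality for the right frames.

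2) Scale so that $\sigma_r(X)=1$, and put $s=|Z-X|$. Then $|\mathcal P_Z^\perp X|\le\|\pi^\perp_{U_Z}U\|\,s\le s^2$. By (19), the new error is at most $(1-\alpha)s+\alpha s^2+\alpha s/4+C\alpha^2s^2$. For small $c$, this is at most $(1-\alpha/2)s$. Since it is less than $\sigma_r(X)$, the new point has rank $r$. ∎

### B.7 Proof of Lemma 4.2

Let $\Xi_{ij}=p^{-1}\mathbf 1_{(i,j)\in\Omega}-1$, so that $(\mathcal L-I)Y=\Xi\circ Y$ is an entrywise product. A single subscript on a matrix denotes a row. By Lemma C.1, with probability at least $1-n^{-10}$,

$$\|\Xi\|\le C\sqrt{\frac{n\log n}p},\qquad \sum_j|\Xi_{ij}|\le3n,\qquad \Big\|\sum_j\Xi_{ij}Q_j^\top Q_j\Big\|\le C\sqrt{\frac{\nu\log n}{np}}\tag{20}$$

for every row $i$, and the analogous bounds with $P$ hold for every column. For the middle bound we use $|\Xi_{ij}|\le\Xi_{ij}+2$.

1) Write a unit tangent vector at $Z$ as $U_ZG^\top+FV_Z^\top$ with $|F|,|G|\le1$. The difference $\xi=Z-Z'$ equals $\pi_{U_Z}\xi+\pi^\perp_{U_Z}\xi\pi_{V_{Z'}}$. So it has the form $U_ZG'^\top+F'V_{Z'}^\top$ with $|F'|,|G'|\le|\xi|$. Pairing the tangent vector with $\Xi\circ\xi$ gives four terms.

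By Lemma C.2, each of the two mixed terms is at most $4\|\Xi\|(\nu/n)|\xi|\le C\delta|\xi|$. The term containing $F$ and $F'$ equals

$$\sum_iF_i\Big(\sum_j\Xi_{ij}(V_Z)_j^\top(V_{Z'})_j\Big)F_i'^\top.$$

Split each frame into its $\pi_Q$ and $\pi_Q^\perp$ parts. By flatness and (20), the inner sum has norm at most

$$C\delta+C\,n\sqrt{\nu/n}\,\frac b{\sqrt n}\le C\omega^2/T.$$

The term containing $G$ and $G'$ is treated in the same way.

2) Normalize at step $k$, and put $Y=Z-X$. Splitting by $\pi_P$ and $\pi_Q$ shows that all rows and columns of $Y$ have norm at most $3L\sqrt{\nu/n}$. We have

$$Y=U_Z(Y^\top U_Z)^\top+(\pi^\perp_{U_Z}YV)V^\top.$$

In each product, one factor has row norms at most $2\sqrt{\nu/n}$ and the other at most $CL\sqrt{\nu/n}$. This proves the entrywise bound without using $\Omega$. Lemma C.2 then gives $\|E(Z)\|\le CL\nu\sqrt{\log n/(np)}$. The stated bound follows from the definition of $\delta$ and from $u\ge L^3\ge L^2r\log n$. ∎

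## Appendix C. Auxiliary lemmas

**Lemma C.1** (Bernstein's inequality [22]). *Let $Y_i$ be independent centered $d_1\times d_2$ random matrices with $\|Y_i\|\le s$. Suppose that $\sum_i\mathbb EY_iY_i^\top$ and $\sum_i\mathbb EY_i^\top Y_i$ have norm at most $v$. Then $\|\sum_iY_i\|\le C(\sqrt{vt}+st)$ with probability at least $1-(d_1+d_2)e^{-t}$.*

**Lemma C.2** (cf. [23]). *For any matrix $\Xi$ and any vectors $a_i,b_j,c_i,d_j$ of compatible sizes,*

$$\Big|\sum_{i,j}\Xi_{ij}\langle a_i,b_j\rangle\langle c_i,d_j\rangle\Big|\le\|\Xi\|\Big(\sum_i|a_i|^2|c_i|^2\Big)^{1/2}\Big(\sum_j|b_j|^2|d_j|^2\Big)^{1/2}.$$

*In particular, $\|\Xi\circ(FG^\top)\|\le\|\Xi\|\,\|F\|_{2,\infty}\|G\|_{2,\infty}$.*

*Proof.* The sum equals $\sum_{i,j}\Xi_{ij}\langle a_i\otimes c_i,b_j\otimes d_j\rangle$, and the Cauchy–Schwarz inequality gives the first claim. For the second, take $c_i,d_j$ to be the coordinates of two unit vectors. ∎
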